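# Bounded Regret Recommendation Learning with an Unbounded Audience via Arrival Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that serves a fixed finite set of returning users can have bounded regret, provided every item is the favorite of enough users. Real audiences keep growing, and their members return at very different rates. We ask which arrival patterns still permit bounded regret, and how large the bound is. To any arrival process, i.i.d. or not, we attach an *arrival entropy* that depends only on who arrives when. For users with random features, and under the usual rank condition, bounded regret is achievable at almost every parameter if and only if this number is finite. For i.i.d. arrivals, the condition is that the visitor's identity has finite Shannon entropy. In that case we also show that the optimal regret is asymptotically an explicit constant times the entropy, truncated at the horizon. In particular, $n$ equally active users cost $\Theta(\ln n)$ over the whole life of the system. Finally, we determine exactly how much faster than everybody else one user may arrive.

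## I. Introduction

On music and video platforms, the same people come back many times. Their repeated visits can make exploration almost free, because users who like an item keep producing data about it, and a linear model transfers these data to everyone else. This mechanism underlies the bounded regret results for linear contextual bandits [2]–[4].

Kang and Kumar [1] adapted these results to recommender systems. They replace known features by a synthetic controls oracle and allow uneven arrival rates. They also argue that the required rank condition is likely to hold once the audience is large. But a large audience contains users who are nearly indifferent between two items, and an infinite audience typically has no minimum gap at all. This leaves three issues open.

*Issue (1):* When new users keep joining, for which arrival patterns does regret stay bounded? A useful answer cannot refer to the gaps, which are unknown.

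*Issue (2):* How does the $O(1)$ depend on the audience? The bound of [1] on total regret grows at least quadratically with the number of users.

*Issue (3):* Arrival rates in [1] may be roughly exponentially far apart. Is this the limit, and can heavy traffic from one user make up for a long tail of occasional ones?

We resolve them as follows.

- For issue (1), finite arrival entropy is necessary and sufficient (Theorem 1). For example, the user base may grow like $t^a$ for any $a<1/2$, with visits in any order compatible with the rank condition. The exponent $1/2$ is sharp.
- For issue (2), optimal regret under i.i.d. arrivals is asymptotically a constant times the Shannon entropy of the visitor's identity. We compute the constant (Theorem 2).
- For issue (3), one user may make any subexponential number of visits relative to the others, and no more. Her visits never relax the entropy condition (Theorem 3).

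Section II collects background. Sections III–V give the model, the algorithm and the analysis. Section VI treats rates of different orders, and Section VII works out an example. Conclusions and related works follow, and all proofs are in Section X.

## II. Preliminaries

### A. Bounded regret results

With i.i.d. contexts, regret can be bounded if the optimal features span the parameter space and the gaps are bounded away from zero [2]–[4]. Without a minimum gap, one usually assumes that a gap below $u$ has probability $O(u^\alpha)$. Under suitable diversity conditions, regret is then bounded for $\alpha>1$ [5], [7] and has minimax order $\ln T$ for $\alpha=1$ [6], [8].

### B. Least squares with adaptive data

Let $Y_s=\phi_s'\beta+\xi_s$, where the $\xi_s$ are i.i.d. $N(0,1)$ and each unit vector $\phi_s\in\mathbb R^D$ is chosen before $\xi_s$ is drawn. Put
$$V_t=I+\sum_{s<t}\phi_s\phi_s',\qquad \hat\beta_t=V_t^{-1}\sum_{s<t}\phi_sY_s,\qquad e_t=\hat\beta_t-\beta .\tag{1}$$

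**Lemma 1** (Abbasi-Yadkori et al. [9, Theorem 2 and Lemma 11]). *With probability at least $1-\delta$, for all $t$,*
$$\|e_t\|_{V_t}\le\sqrt{2\ln(1/\delta)+D\ln t}+\|\beta\|.$$
*Moreover, $\sum_{s<t}\|\phi_s\|^2_{V_s^{-1}}\le 2D\ln t$ always holds.*

## III. The main model

### A. Rewards model and objective

We use the simplified disjoint model of [1], with Gaussian noise and with every user opted in. There are $K\ge2$ arms and countably many users. User $j$ has a feature $x_j$ on the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$. The unknown *catalog* is $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^D$, with $D=dK$.

In round $t$, user $a_t$ arrives with feature $X_t=x_{a_t}$. She is given arm $m_t$ and receives $Y_t=X_t'\beta_{m_t}+\xi_t$. This is the setting of (1), where $\phi_t$ has $X_t$ in block $m_t$ and zeros elsewhere.

Let $m^*(x)$ be the best arm for $x$; ties always go to the smallest index. Let $\Delta_m(x)=x'(\beta_{m^*(x)}-\beta_m)$, and call $\Delta(x)=\min_{m\ne m^*(x)}\Delta_m(x)$ the *gap*. The regret is
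$$R_\beta(T)=\sum_{t\le T}\mathbb E\,\Delta_{m_t}(X_t),$$
where the features and $\beta$ are held fixed. It is *bounded* if $R_\beta(\infty)<\infty$.

The oracle of [1] expresses each user as a linear combination of $d$ fixed donors. It therefore reveals $Gx_j$ for a fixed invertible matrix $G$. Running our algorithm on these vectors replaces $I$ in (1) by a fixed positive definite matrix. This affects only unspecified constants, so we take $G=I$. Our lower bounds hold even for algorithms that know all features and the law of the arrivals.

A *random audience* has i.i.d. features from a law $\nu$ with a continuous positive density $f$ on $\mathbb S$. Let $\mathcal B$ be the open set of catalogs whose $K$ vectors are distinct vertices of their convex hull. These are the catalogs in which every arm is the unique favorite of some $x$.

"Almost every catalog" refers to Lebesgue measure. Lower bounds must allow an exceptional set, since an algorithm that guesses $\beta$ correctly has no regret.

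### B. User arrivals

The process $(a_t)$ is arbitrary and may be deterministic. It is independent of the features, the catalog, the noise and the algorithm's randomization.

**Definition 1** (Arrival entropy). Let
$$g_j(u)=\sum_{t\ge1}P(a_t=j)\,\frac{e^{-tu^2}}{\sqrt t},\qquad \mathcal H=\sum_j\int_0^1\min\{1,g_j(u)\}\,du .$$

Roughly, $g_j(u)$ is the lifetime regret of user $j$ if her gap is $u$. Each user adds at most $1$ to $\mathcal H$. Part (a) below explains the name.

**Lemma 2** (Three arrival models).

*(a) If arrivals are i.i.d. with law $p$, and $H(p)=\sum_jp_j\ln(1/p_j)$, then*
$$\tfrac14(1+H(p))\le\mathcal H\le\sqrt\pi\,(1+H(p)).$$

*(b) Suppose only users $1,\dots,\lceil Ct^a\rceil$ can arrive by round $t$, where $a<1/2$. Then $\mathcal H<\infty$.*

*(c) Suppose the odd rounds are i.i.d. with finite entropy and the even rounds go to successive guests. A guest who first arrives in round $t$ takes $\lceil\sqrt t\,(\ln t)^b\rceil$ consecutive even rounds and never returns, where $b>0$. Then $\mathcal H<\infty$ if and only if $b>1$.*

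There are only $O(\sqrt t)$ guests by round $t$ in (c), so (b) fails for $a=1/2$.

### C. Operationalizable condition for bounded regret

Let $N_j(t)$ count the visits of user $j$ before round $t$. Call her *regular* if $P(N_j(t)<c_jt)=O(t^{-3})$ for some $c_j>0$. Under i.i.d. arrivals, every user with $p_j>0$ is regular.

**Assumption 1** (Rank condition). Every arm is the unique best arm of $d$ regular users with linearly independent features.

If a random audience has infinitely many regular users, their features are almost surely dense in $\mathbb S$. Assumption 1 then holds at every $\beta\in\mathcal B$, and the next theorem becomes a criterion on the arrivals alone.

**Theorem 1.**

*(a) If $\mathcal H<\infty$, then for every choice of features, Algorithm 1 has bounded regret at almost every catalog satisfying Assumption 1.*

*(b) If $\mathcal H=\infty$, then for almost every random audience, every algorithm has unbounded regret at almost every catalog in $\mathcal B$.*

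## IV. Floored CFUCB algorithm

Like the Counterfactual-UCB (CFUCB) algorithm of [1], our algorithm builds a user's confidence bounds from other users' rewards. It pools all the data by least squares and puts a common floor under the confidence widths. Write $V_{t,m}$ and $\hat\beta_{t,m}$ for the $m$th blocks in (1).

> **Algorithm 1: Floored CFUCB.** For $t=1,2,\dots$:
> 1. Observe $a_t$ and obtain $X_t$ from the oracle.
> 2. For each arm, set $w_{t,m}=\max\{(\ln t)\|X_t\|_{V_{t,m}^{-1}},\ (\ln t)^2/\sqrt t\}$.
> 3. Recommend $m_t=\arg\max_m\{X_t'\hat\beta_{t,m}+w_{t,m}\}$.
> 4. Observe $Y_t$ and update (1).

The algorithm needs neither the horizon nor the arrival law. Once all widths are below the floor, the bonuses are equal, and it plays the *plug-in arm* $\hat m_t(x)=\arg\max_m x'\hat\beta_{t,m}$.

## V. Analysis of Floored CFUCB

Define
$$\Lambda_\gamma(\beta)=\sum_{t\ge1}t^{-1/2}\,\mathbb E\,e^{-\gamma t\Delta(X_t)^2}=\sum_jg_j\big(\sqrt\gamma\,\Delta(x_j)\big).\tag{2}$$
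Theorem 1 rests on two lemmas, both valid for arbitrary features and arrivals.

**Lemma 3.** *Suppose $\|\beta\|\le1/\kappa$. Suppose also that for every $t$, with probability at least $1-\Gamma t^{-3}$,*
$$\sum_{s<t}X_sX_s'\,\mathbf 1\{m^*(X_s)=m,\ \Delta(X_s)\ge\kappa\}\succeq\kappa tI\quad\text{for all }m.\tag{3}$$
*Then Algorithm 1 has $R_\beta(\infty)\le C(1+\Lambda_\gamma(\beta))$, where $C,\gamma>0$ depend only on $d,K,\kappa,\Gamma$.*

Assumption 1 implies this hypothesis for some $\kappa$ and $\Gamma$.

**Lemma 4.** *Fix $x_0\in\mathbb S$ and any algorithm, which may even be told the $K$ numbers $x_0'\beta_m$. For almost every $\beta$ at which it has bounded regret, $\Lambda_\gamma(\beta)<\infty$ for some $\gamma$.*

To see why entropy appears, take i.i.d. arrivals. A user with gap $u$ is served almost by a coin flip until round $u^{-2}$, so she loses about $p_j/u$. Her gap has a positive density at zero, so this loss has infinite mean. However, $\sum_jp_j=1$ implies that only finitely many users have a gap below $p_j$. Her effective cost is therefore $\int_{p_j}^1(p_j/u)\,du=p_j\ln(1/p_j)$.

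This calculation can be made exact. For $\beta\in\mathcal B$, let $\partial_{mk}\subset\mathbb S$ be the set on which arms $m$ and $k$ tie for best. Let $dS$ be $(d-2)$-dimensional surface measure, which is counting measure when $d=2$. For a law $Q$ on $\mathbb S$, put
$$W_{mk}=\frac{2}{\|\beta_m-\beta_k\|}\int_{\partial_{mk}}xx'f(x)\,dS,\qquad \Sigma_m^Q=\int xx'\,\mathbf 1\{m^*(x)=m\}\,dQ,$$
$$\chi=\frac12\sum_{m<k}\operatorname{tr}\Big[\big((\Sigma^Q_m)^{-1}+(\Sigma^Q_k)^{-1}\big)W_{mk}\Big].$$

**Theorem 2** (Entropy law). *Consider a random audience and a sequence of systems indexed by $n$, with i.i.d. arrival laws $p^{(n)}$ and horizons $T_n\le\infty$. Suppose that*
$$H_n=\sum_jp_j^{(n)}\ln\min\big\{1/p^{(n)}_j,\sqrt{T_n}\big\}$$
*is finite and tends to infinity. Assume one of the following.*

*(I) $p^{(n)}=p$ is fixed. In this case set $Q=\sum_jp_j\delta_{x_j}$.*

*(II) $\max_jp_j^{(n)}\to0$. In this case set $Q=\nu$.*

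*Then:*

*(a) For every $\beta\in\mathcal B$, Algorithm 1 has $R_\beta(T_n)/H_n\to\chi$ in probability over the audience.*

*(b) Draw $\beta$ independently of the audience from any absolutely continuous law on $\mathcal B$. For every sequence of algorithms and every $\varepsilon>0$,*
$$P\big(R_\beta(T_n)\le(\chi-\varepsilon)H_n\big)\to0.$$

Part (b) says that no algorithm can improve the constant on any fixed fraction of instances.

## VI. Arrival rates of different orders

Now add a *power user* with feature $x_0\in\mathbb S$, who visits between the ordinary rounds. She makes $n_0(t)\ge1$ visits in total before round $t$, where $n_0$ is any deterministic nondecreasing function. The recommender sees her rewards, and her regret counts toward the total. The entropy $\mathcal H$ is still computed from the ordinary rounds.

**Theorem 3.** *Suppose infinitely many ordinary users are regular. For almost every random audience, some algorithm has bounded regret at almost every $\beta\in\mathcal B$ if and only if*
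$$\mathcal H<\infty\qquad\text{and}\qquad\ln n_0(t)=o(t).$$

Thus, by the time she has made $T$ visits, the others must have made $\omega(\ln T)$.

## VII. Simple worked example

Take $K=2$, $d=3$ and uniform features. Then $\Sigma_1^\nu=\Sigma_2^\nu=I/6$ and $\operatorname{tr}W_{12}=1/\|\beta_1-\beta_2\|$. In case (II), therefore, $\chi=6/\|\beta_1-\beta_2\|$. Theorems 1 and 2 give the following.

| Arrival law | Optimal regret |
|---|---|
| $n$ equally active users, horizon $T$ | $\sim\chi\min\{\ln n,\frac12\ln T\}$ |
| $n$ users, $p_j\propto1/j$, $T=\infty$ | $\sim\frac12\chi\ln n$ |
| $p_j\propto1/(j\ln^{s}j)$ for $j\ge2$, with $s>2$ | bounded |
| the same, with $s=2$ | $\Theta(\ln\ln T)$ |
| the same, with $1<s<2$ | $\Theta((\ln T)^{2-s})$ |

In the first row, regret levels off only at $T=n^{2+o(1)}$, when each user has made about $n$ visits.

## VIII. Conclusions

A large audience helps to satisfy the rank condition, and its price is measured by the entropy of its arrivals. Finite entropy characterizes bounded regret for general arrival processes, and Shannon entropy gives the leading term for i.i.d. ones. We have assumed an exact oracle, Gaussian noise, and arrivals that do not react to the recommendations.

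## IX. Related works

The closest work is [1], which treats uneven arrivals from a finite audience. The bounded regret results in [2]–[5], [7] assume i.i.d. contexts and a condition on the gaps. Our criterion involves only the arrivals, needs no stationarity, and is also necessary.

Playing greedily once enough information is available is the idea behind Greedy-First [7] and Truncated LinUCB [8]. Our floor is an anytime version of that idea. The power user's strategy in Theorem 3 follows the free-riding policy of Jung, Kannan and Lutz [10]. Gur and Momeni [11] study related thresholds for auxiliary observations in multi-armed bandits.

Entropy is known to appear in weighted sums of St. Petersburg variables; see Csörgő and Simons [12]. Lemma 8 is a law of large numbers of this kind, and its maximal inequality is a weighted form of Daniels' inequality [13]. Lower bounds that hold outside a small set of parameters go back, in universal coding, to Rissanen [14]. Standard facts about UCB and changes of measure are in [15].

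## X. Proofs

The positive constants $c,C$ may change from line to line. We write $\Pi=N(0,I_D)$, and $\hat r_t(x)=\Delta_{\hat m_t(x)}(x)$ for the regret of the plug-in arm. Comparison with an integral gives
$$\sum_{t\le T}t^{-1/2}e^{-tu^2}\le\min\{\sqrt\pi/u,\ 2\sqrt T\}.\tag{4}$$

### A. General arrivals

*Proof of Lemma 2.* (a) For $u\le1$, the terms with $t\le u^{-2}$ show that $g_j(u)\ge p_j/(4u)$. By (4), $g_j(u)\le\sqrt\pi p_j/u$. Now use $\int_0^1\min\{1,p_j/u\}\,du=p_j(1+\ln(1/p_j))$.

(b) User $j$ cannot arrive before round $t_j=cj^{1/a}$. By (4), $g_j(u)\le\sqrt{2\pi}\,u^{-1}e^{-t_ju^2/2}$. Split the integral at $u=\sqrt{2\ln t_j/t_j}$. For large $j$, each part is $O(\sqrt{\ln t_j/t_j})$. This is summable because $1/(2a)>1$.

(c) The odd rounds contribute a finite amount, by the upper bound in (a). A guest who starts in a late round $t$ leaves before round $2t$. With $y=(\ln t)^b$, she has
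$$\tfrac12ye^{-2tu^2}\le g_j(u)\le2ye^{-tu^2},$$
so she contributes $\Theta(\sqrt{\ln\ln t/t})$. The number of guests starting in $[2^i,2^{i+1})$ is $\Theta(2^{i/2}i^{-b})$. Hence $\mathcal H<\infty$ exactly when $\sum_ii^{-b}\sqrt{\ln i}<\infty$. ∎

*Proof of Lemma 3.* We first prove two estimates that hold for any algorithm when $\|\beta\|\le1/\kappa$. Let $\mathcal E_t=\{V_t\succeq\kappa tI/2\}$ and $S_t=\sum_{s<t}\phi_s\xi_s$, so that $e_t=V_t^{-1}(S_t-\beta)$.

Condition on the whole arrival sequence. Each coordinate of $S_t$ is sub-Gaussian with variance proxy $t$, so $P(\mathcal E_t,\ \sqrt t\|e_t\|\ge z)\le Ce^{-cz^2}$. By Cauchy–Schwarz, there is $\gamma>0$ such that, for all $u\ge0$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\|e_t\|\,\mathbf 1\{4\|e_t\|\ge u\}\ \big|\ \text{arrivals}\big]\le Ct^{-1/2}e^{-\gamma tu^2}.\tag{5}$$
Every estimated mean is within $\|e_t\|$ of the truth, so
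$$\hat r_t(x)\le2\|e_t\|\,\mathbf 1\{2\|e_t\|\ge\Delta(x)\}.\tag{6}$$

Now consider Algorithm 1, and let $t$ exceed a large constant. Apply Lemma 1 with $\delta=t^{-3}$. On its event, $\|e_s\|_{V_s}\le\frac12\ln t\le\ln s$ for $\sqrt t\le s<t$. In those rounds $|X_s'(\hat\beta_{s,m}-\beta_m)|\le w_{s,m}$ for all $m$, and so $\Delta_{m_s}(X_s)\le2w_{s,m_s}$.

Each round costs at most $2/\kappa$. The second part of Lemma 1 and Cauchy–Schwarz therefore give
$$\sum_{s<t}\Delta_{m_s}(X_s)\le C\sqrt t\,(\ln t)^2.$$
Call a round a *gross error* if $\Delta(X_s)\ge\kappa$ and $m_s\ne m^*(X_s)$. By the last display, at most $\kappa t/2$ gross errors occur before round $t$. Removing them from (3) leaves $V_t\succeq\kappa tI/2$. Thus
$$P(\mathcal E_t^c)\le Ct^{-3}.\tag{7}$$

On $\mathcal E_t$, for large $t$, every $w_{t,m}$ equals the floor, so $m_t=\hat m_t(X_t)$. Hence, for all $T\le\infty$,
$$R_\beta(T)=\sum_{t\le T}\mathbb E[\mathbf 1_{\mathcal E_t}\hat r_t(X_t)]+O(1).\tag{8}$$
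Substituting (6) and (5) proves the lemma. ∎

*Proof of Lemma 4.* Let $Z=\{v\in\mathbb R^D:x_0'v_m=0\text{ for all }m\}$. The side information is constant on each coset of $Z$. By Fubini's theorem, it suffices to work in one coset on which the numbers $x_0'\beta_m$ are distinct. Balls and Lebesgue measure now refer to that coset.

Fix an integer $n$, and let $B=\{\beta:\|\beta\|\le n,\ R_\beta(\infty)\le n\}$. For $h\in\{2^i:i\in\mathbb Z\}$, put
$$\rho_h(\beta)=h\sum_tP_\beta\big(\Delta_{m_t}(X_t)\ge h\big).$$
Then $\sum_h\rho_h\le2n$ on $B$. For an integer $q\ge1$, let $\bar\rho_{h,q}(\beta^0)$ be the average of $\mathbf 1_B\rho_h$ over the ball of radius $qh$ about $\beta^0$. Averaging preserves integrals, so $\sum_h\bar\rho_{h,q}$ is integrable.

Consequently, almost every $\beta^0\in B$ is a Lebesgue density point of $B$ at which $\sum_h\bar\rho_{h,q}<\infty$ for all $q$. Fix such a point, and let $\Delta$ denote its gap function.

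Since $\Delta$ is continuous and $\Delta(\pm x_0)>0$, there is $\alpha>0$ with the following property: every $x$ with a sufficiently small gap has a component of length at least $\alpha$ orthogonal to $x_0$. Fix $q\ge4/\alpha$, and let $h$ be small.

Condition on the arrivals, and take a round with $\Delta(X_t)\le h$. Some arm $m$ has $P_{\beta^0}(m_t=m)\ge1/K$, and some $k\ne m$ has $X_t'(\beta_k^0-\beta_m^0)\ge-h$. Arm $m$ then loses at least $h$ under every catalog in the cap
$$\{\beta^0+v:\ v\in Z,\ \|v\|\le qh,\ X_t'(v_k-v_m)\ge2h\}.$$
The base of this cap is within $2h/\alpha\le qh/2$ of the center. So the cap fills at least a fraction $c_0=c_0(d,K)>0$ of the ball. For small $h$, its intersection with $B$ fills at least $c_0/2$.

For $\beta$ in the ball, the Kullback–Leibler divergence from $\beta^0$ to $\beta$ of the history before round $t$ is at most $tq^2h^2/2$. Data processing and the binary inequality $\mathrm{kl}(y,z)\ge y\ln(1/z)-\ln2$ give
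$$P_\beta(m_t=m)\ge2^{-K}e^{-Kq^2th^2/2}.$$
Average over the ball and the arrivals, and sum over $t$. For all small $h$,
$$\bar\rho_{h,q}(\beta^0)\ge c\,h\sum_te^{-Kq^2th^2/2}\,P(\Delta(X_t)\le h).$$

The right side is therefore summable over small $h$. It is summable over the remaining $h$ as well, as one sees by bounding the probability by $1$.

In this double sum, keep for each $t$ and $X_t$ only the $h\in[z,2z)$, where $z=\max\{\Delta(X_t),t^{-1/2}\}$. This $h$ satisfies $h\ge t^{-1/2}$ and $th^2\le4(t\Delta(X_t)^2+1)$. It follows that $\Lambda_{2Kq^2}(\beta^0)<\infty$. ∎

Let $\mathrm{top}(x)$ be the set of the two best arms for $x$. Let $\Delta_{(3)}(x)$ be the regret of the third best arm, taken to be infinite if $K=2$.

**Lemma 5.** *Let $\beta\in\mathcal B$ and $x\sim\nu$. As $u\downarrow0$,*
$$\mathbb E\big[xx'\,\mathbf 1\{\Delta(x)\le u,\ \mathrm{top}(x)=\{m,k\}\}\big]=uW_{mk}+o(u).$$
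*The same holds with the extra restriction $\Delta_{(3)}(x)\ge\sqrt{\Delta(x)}$. Also, $cu\le\nu(\Delta\le u)\le Cu$ for $u\le1$.*

*Proof.* Let $v=(\beta_m-\beta_k)/\|\beta_m-\beta_k\|$, and write $x=sv+\sqrt{1-s^2}\,y$ with $y\in\mathbb S\cap v^\perp$. Surface measure becomes $(1-s^2)^{(d-3)/2}ds\,dS(y)$. When $\mathrm{top}(x)=\{m,k\}$, we have $\Delta(x)=|s|\,\|\beta_m-\beta_k\|$.

No three arms are collinear, so for almost every $y$ no third arm ties with $m$ and $k$. For such $y$, the indicator of $\mathrm{top}(x)=\{m,k\}$ tends to $\mathbf 1\{y\in\partial_{mk}\}$ as $s\to0$, with or without the extra restriction. Dominated convergence gives both expansions.

Taking traces gives $\nu(\Delta\le u)/u\to\sum_{m<k}\operatorname{tr}W_{mk}$. This limit is positive, because the convex hull of the arms has an edge, whose normal cone has dimension $d-1$. ∎

*Proof of Theorem 1.* The function $\psi_j=\min\{1,g_j\}$ is nonincreasing. Integrating over its level sets shows the following for any random variable $\eta\ge0$:

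- if $P(\eta\le u)\le Cu$ on $[0,1]$, with $C\ge1$, then $\mathbb E\psi_j(\eta)\le C\int_0^1\psi_j$;
- if $P(\eta\le u)\ge cu$ on $[0,1]$, then $\mathbb E\psi_j(\eta)\ge c\int_0^1\psi_j$.

(a) Draw $\beta\sim\Pi$. Each $x_j'(\beta_m-\beta_k)$ is $N(0,2)$, so $\Pi(\Delta(x_j)\le u)\le K^2u$. For each $\gamma>0$,
$$\mathbb E\sum_j\psi_j(\sqrt\gamma\,\Delta(x_j))\le C_\gamma\mathcal H<\infty .$$
Almost surely all gaps are positive, so every term on the right of (2) is finite. By the last display, only finitely many terms exceed $1$, and the others are summable. Taking $\gamma=1,\frac12,\frac13,\dots$ shows that almost every $\beta$ has $\Lambda_\gamma(\beta)<\infty$ for all $\gamma>0$. Apply Lemma 3.

(b) Fix $\beta\in\mathcal B$ and an integer $\gamma\ge1$. The terms on the right of (2) are independent and nonnegative. By Lemma 5,
$$\sum_j\mathbb E\psi_j(\sqrt\gamma\,\Delta(x_j))\ge c\mathcal H=\infty.$$
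The three-series theorem gives $\Lambda_\gamma(\beta)=\infty$ almost surely. By Fubini's theorem and monotonicity in $\gamma$, almost every audience has $\Lambda_\gamma(\beta)=\infty$ for all $\gamma$, at almost every $\beta\in\mathcal B$. Apply Lemma 4. ∎

### B. The entropy law

We drop the index $n$. Let $\mu=\sum_jp_j\delta_{x_j}$ be the law of $X_t$, and put
$$F(u)=\mu(\Delta\le u),\qquad U=\int\min\{1/\Delta,\sqrt T\}\,d\mu.$$
Call the instance *$\kappa$-good* if

- $\|\beta\|\le1/\kappa$ and $U\le H/\kappa$;
- $F(u)\le u/\kappa$ for all $u>0$;
- $\int xx'\,\mathbf 1\{m^*(x)=m,\ \Delta(x)\ge\kappa\}\,d\mu\succeq2\kappa I$ for all $m$.

For $x$ with $\mathrm{top}(x)=\{m,k\}$, let $\sigma^2(x)=x'\big((\Sigma_m^\mu)^{-1}+(\Sigma_k^\mu)^{-1}\big)x$. On a good instance, $2\le\sigma^2\le1/\kappa$. Define
$$\mathcal M=\big\{x:\ H/\sqrt T<\Delta(x)\le1/H,\ \ \Delta_{(3)}(x)\ge\sqrt{\Delta(x)}\big\},$$
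$$L=\int_{\mathcal M}\frac{\sigma^2}{2\Delta}\,d\mu,\qquad U_0=\int_{\mathcal M^c}\min\{1/\Delta,\sqrt T\}\,d\mu .$$

Let $\mathcal F_t$ be generated by the algorithm's random seed and the history before round $t$. The matrix $J_t=\mathbb E[\phi_t\phi_t'\mid\mathcal F_t]$ is a function of this history and does not otherwise involve $\beta$. Let $\mathcal G_t=\mathcal E_t\cap\{J_t\succeq\kappa I\}$.

We compare each algorithm with the plug-in rule applied to that algorithm's own data, through
$$\mathcal P^+_\beta=\sum_{t\le T}\mathbb E[\mathbf 1_{\mathcal E_t}\hat r_t(X_t)],\qquad \mathcal P^-_\beta=\sum_{t\le T}\mathbb E[\mathbf 1_{\mathcal G_t}\hat r_t(X_t)].$$
In Lemmas 6 and 7, constants depend only on $d,K,\kappa$. The $o(\cdot)$ terms refer to $H\to\infty$ and are uniform over instances and algorithms.

**Lemma 6.** *On a $\kappa$-good instance, every algorithm has $\mathcal P^+_\beta\le CH$. If also $R_\beta(T)\le H^{3/2}$, then*
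$$L-o(H)\le\mathcal P^-_\beta\le\mathcal P^+_\beta\le L+CU_0+o(H).$$

*Proof.* Since $X_t$ is independent of $\mathcal F_t$, we have $\mathcal P^\pm_\beta=\int\ell^\pm d\mu$, where $\ell^\pm(x)$ is the corresponding sum with $x$ in place of $X_t$. By (4)–(6), $\ell^+(x)\le C\min\{1/\Delta(x),\sqrt T\}$. This proves the first claim and handles $\mathcal M^c$.

Since $L\le CH$, it remains to show that $\ell^\pm(x)=(1+o(1))\sigma^2/(2\Delta)$ uniformly on $\mathcal M$. Fix $x\in\mathcal M$, with gap $\Delta$, best arm $m$ and second best arm $k$. Fix $r>1$, and call $[1/(r\Delta^2),\,r/\Delta^2]$ the *window*. For large $H$, it lies in $[H^2/r,\,T]$.

*Negligible terms.* By (4)–(6), rounds outside the window contribute $O(r^{-1/2})/\Delta$. A plug-in arm outside $\{m,k\}$ requires $2\|e_t\|\ge\sqrt\Delta$. Such arms therefore contribute at most $C/\sqrt\Delta=o(1/\Delta)$ in total.

*Normal approximation.* Let $t$ be in the window, and let $u=H^{-1/4}$. The expected number of rounds $s<t$ with $m_s\ne m^*(X_s)$ is at most
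$$tF(u)+R_\beta(T)/u\le t(1/\kappa+r)H^{-1/4}=o(t).$$
Let $\Sigma$ be block diagonal with blocks $\Sigma_m^\mu$. Define $S_t^*$ like $S_t$, but with $X_s$ placed in block $m^*(X_s)$. The last display gives $\mathbb E\|S_t-S_t^*\|^2=o(t)$. With Chebyshev's inequality, it also gives $V_t/t-\Sigma\to0$ in probability. Hence $P(\mathcal E_t)\to1$ and
$$\sqrt t\,e_t=\Sigma^{-1}S_t^*/\sqrt t+o_P(1).$$

Let $v$ have $x$ in block $k$, $-x$ in block $m$, and zeros elsewhere. Then $v'\Sigma^{-1}S^*_t$ is a sum of $t-1$ i.i.d. centered terms with variance $\sigma^2$ and bounded third moments. The estimate ranks $k$ above $m$ exactly when $v'e_t>\Delta$. Other arms are chosen with probability $o(1)$, since $t\Delta\ge H/r$. By the Berry–Esseen theorem,
$$P(\mathcal E_t,\ \hat m_t(x)=k)=\bar\Phi(\Delta\sqrt t/\sigma)+o(1),$$
where $\bar\Phi$ is the standard normal tail.

Multiply by $\Delta$ and sum over the window. The result is
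$$\frac1\Delta\Big(\int_{1/r}^r\bar\Phi(\sqrt s/\sigma)\,ds+o(1)\Big).$$
Since $\int_0^\infty\bar\Phi(\sqrt s/\sigma)\,ds=\sigma^2/2$, letting $r\to\infty$ proves the claim for $\ell^+$.

*Passing to $\ell^-$.* If $J_t\not\succeq\kappa I$, the third condition of goodness shows that a gross error has conditional probability above $\kappa$. Hence $\sum_{t\le T}P(J_t\not\succeq\kappa I)\le R_\beta(T)/\kappa^2$. Removing these events lowers the contribution of arm $k$ by at most $\Delta H^{3/2}/\kappa^2$. This is $o(1/\Delta)$ because $\Delta\le1/H$. ∎

**Lemma 7.** *Fix the audience and an algorithm. Let $B$ be a measurable set of catalogs for which the instance is $\kappa$-good, with $\Pi(B)=e^{-\zeta}>0$. Then*
$$\frac1{\Pi(B)}\int_B\big(\mathcal P^-_\beta-R_\beta(T)\big)\,d\Pi\le C\big(\zeta+\sqrt{\zeta H}\big).$$

*Proof.* Let $\mathbb P$ be the joint law with $\beta\sim\Pi$, and let $\mathbb P_B=\mathbb P(\cdot\mid\beta\in B)$. Put $b_t=\mathbb E_B[\beta\mid\mathcal F_t]-\hat\beta_t$.

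Condition on $\mathcal F_t$ and $a_t$. Under $\mathbb P$, the catalog has law $N(\hat\beta_t,V_t^{-1})$, so $Y_t$ is normal with variance at most $2$. Under $\mathbb P_B$, the mean of $Y_t$ is shifted by $\phi_t'b_t$.

By the Donsker–Varadhan inequality, a law with mean $z$ has divergence at least $z^2/(2s^2)$ from $N(0,s^2)$. The total divergence of $\mathbb P_B$ from $\mathbb P$ is $\zeta$. The chain rule therefore gives $\zeta\ge\frac14\sum_t\mathbb E_B[b_t'J_tb_t]$, and so
$$\sum_t\mathbb E_B\big[\mathbf 1_{\mathcal G_t}\|b_t\|^2\big]\le4\zeta/\kappa.\tag{9}$$

The difference $\hat r_t(X_t)-\Delta_{m_t}(X_t)=X_t'(\beta_{m_t}-\beta_{\hat m_t(X_t)})$ is linear in $\beta$. Let $\hat\Delta_t$ be the gap of $X_t$ under $\hat\beta_t$. The conditional $\mathbb P_B$-mean of the difference is zero if the two arms agree, and at most $2\|b_t\|-\hat\Delta_t$ otherwise. In both cases it is at most $2\|b_t\|\mathbf 1\{\hat\Delta_t\le2\|b_t\|\}$.

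When this indicator equals one, $\Delta(X_t)\le2\|b_t\|+2\|e_t\|$. Since $X_t$ is independent of $(\beta,\mathcal F_t)$, the left side of the lemma is at most
$$2\sum_{t\le T}\mathbb E_B\Big[\mathbf 1_{\mathcal G_t}\|b_t\|\big(F(4\|b_t\|)+F(4\|e_t\|)\big)\Big].$$
The first part is at most $C\zeta$, by $F(u)\le u/\kappa$ and (9). For the second part, integrating (5) over $u=\Delta(x)$, $x\sim\mu$, and using (4) gives
$$\sum_{t\le T}\mathbb E_B\big[\mathbf 1_{\mathcal E_t}F(4\|e_t\|)^2\big]\le\frac4\kappa\sum_{t\le T}\mathbb E_B\big[\mathbf 1_{\mathcal E_t}\|e_t\|F(4\|e_t\|)\big]\le C\,\mathbb E_BU\le CH.$$
Cauchy–Schwarz and (9) bound the second part by $C\sqrt{\zeta H}$. ∎

**Lemma 8.** *In the setting of Theorem 2, fix $\beta\in\mathcal B$. Then*
$$\lim_{\kappa\downarrow0}\liminf_nP(\text{the instance is }\kappa\text{-good})=1.$$
*Also, $L/H\to\chi$ and $U_0/H\to0$ in probability.*

*Proof.* Let $h(x)$ be either the constant $1$ or an entry of $xx'\mathbf 1\{\mathrm{top}(x)=\{m,k\},\ \Delta_{(3)}\ge\sqrt\Delta\}$. By Lemma 5, $\Psi(u)=\mathbb E_\nu[h;\Delta\le u]$ equals $w_hu+o(u)$. Here $w_h$ is $\sum_{m<k}\operatorname{tr}W_{mk}$ in the first case, and the corresponding entry of $W_{mk}$ in the second.

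Integration by parts gives
$$\mathbb E_\nu[h/\Delta;\ \Delta\ge u]=-\frac{\Psi(u)}u+\int_u^\infty\frac{\Psi(z)}{z^2}\,dz.$$
For every $\eta>0$ and $0<u\le1$, it follows that
$$\big|\mathbb E_\nu[h/\Delta;\ \Delta\ge u]-w_h\ln(1/u)\big|\le\eta\ln(1/u)+C_\eta .\tag{10}$$
The same identity gives $\mathbb E_\nu[1/\Delta;\ u\le\Delta\le z]\le C(1+\ln(z/u))$.

Write $\Delta^j=\Delta(x_j)$. Define $Z_j=\min\{1/\Delta^j,\sqrt T\}$ if $h=1$, and $Z_j=h(x_j)\mathbf 1\{x_j\in\mathcal M\}/\Delta^j$ otherwise. Let $\tilde Z_j=Z_j\mathbf 1\{\Delta^j\ge p_j/\sqrt H\}$. By a union bound, $\tilde Z_j=Z_j$ for all $j$ with probability at least $1-C/\sqrt H$.

Put $u_j=\max\{p_j,T^{-1/2}\}$, so that $H=\sum_jp_j\ln(1/u_j)$. We claim that
$$\mathbb E\tilde Z_j=\mathbb E_\nu[h/\Delta;\ \Delta\ge u_j]+O(\ln H)$$
uniformly in $j$. The two integrands can differ only in three ranges:

- $\Delta\in[u_j/H,\,u_jH]$, which contributes $O(\ln H)$;
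- $\Delta>1/H$, which contributes $O(\ln H)$;
- $\Delta<T^{-1/2}$, where both are at most $\sqrt T$, which contributes $O(1)$.

By (10), $\sum_jp_j\mathbb E\tilde Z_j=w_hH+o(H)$. Since $|p_j\tilde Z_j|\le\sqrt H$, the variance of $\sum_jp_j\tilde Z_j$ is at most $\sqrt H\sum_jp_j\mathbb E|\tilde Z_j|=O(H^{3/2})$. Chebyshev's inequality now gives, in probability,
$$\frac UH\to\sum_{m<k}\operatorname{tr}W_{mk},\qquad \frac1H\int_{\mathcal M}\frac{xx'}{\Delta}\mathbf 1\{\mathrm{top}(x)=\{m,k\}\}\,d\mu\to W_{mk}.\tag{11}$$
Taking traces and subtracting gives $U_0/H\to0$.

In case (I), $\mu=Q$. The support of $p$ is infinite, so the features of its users are almost surely dense in $\mathbb S$. In case (II), the $\mu$-integral of any bounded function converges in probability to its $\nu$-integral, because its variance is $O(\max_jp_j)$.

In both cases $\Sigma^\mu_m\to\Sigma^Q_m\succ0$ in probability, so (11) gives $L/H\to\chi$. The same facts give the matrix condition of goodness with arbitrarily high probability for small $\kappa$ and large $n$. The condition on $U$ follows from (11).

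It remains to control $F$. The gaps $\Delta^j$ have a continuous distribution function $F_\nu$ with $F_\nu(u)\le Cu$, and the variables $F_\nu(\Delta^j)$ are i.i.d. uniform. Therefore
$$2^i\sum_jp_j\mathbf 1\{F_\nu(\Delta^j)\le2^{-i}\},\qquad i=0,1,2,\dots,$$
is a nonnegative martingale with mean one. The maximal inequality gives $P(\sup_uF(u)/u>2C\lambda)\le1/\lambda$ for every $\lambda\ge1$. ∎

*Proof of Theorem 2.* (a) On a $\kappa$-good instance, Hoeffding's inequality gives (3), with $\Gamma$ depending only on $d,K,\kappa$. By (8) and Lemma 6,
$$R_\beta(T)=\mathcal P^+_\beta+O(1)\le H^{3/2}$$
for large $n$. Lemmas 6 and 8 then give $R_\beta(T)/H\to\chi$.

(b) Fix $\kappa$ and the audience. Let $B_n$ be the set of $\beta\in\mathcal B$ for which the instance is $\kappa$-good and $R_\beta(T)\le L-\varepsilon H/2$.

On $B_n$ we have $R_\beta(T)\le CH$. For large $n$, Lemma 6 therefore gives $\mathcal P^-_\beta-R_\beta(T)\ge\varepsilon H/4$ throughout $B_n$. Lemma 7 then forces $\Pi(B_n)\le e^{-cH}$, where $c$ and the threshold for $n$ do not depend on the audience.

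Now draw both the audience and $\beta\sim\Pi$. If $\beta\in\mathcal B$ and $R_\beta(T)\le(\chi-\varepsilon)H$, then one of the following holds:

- $\beta\in B_n$;
- $L/H<\chi-\varepsilon/2$;
- the instance is not $\kappa$-good.

The first event has probability tending to zero, as just shown. So does the second, by Lemma 8 and dominated convergence over $\beta$. By Lemma 8 and Fatou's lemma, the upper limit of the probability of the third tends to zero as $\kappa\downarrow0$. The conclusion passes from $\Pi$ to any absolutely continuous law on $\mathcal B$. ∎

### C. The power user

*Proof of Theorem 3.* *Sufficiency.* Serve the ordinary users by Algorithm 1, using only their own data. By Theorem 1(a), their regret is bounded at almost every $\beta\in\mathcal B$. Almost every $\beta$ also has $\Delta(x_0)>0$.

Choose $\lambda_t=o(t)$ with $\ln t+\ln n_0(t)=o(\lambda_t)$. Between rounds $t-1$ and $t$, give the power user $\hat m_t(x_0)$ if $V_t\succeq\lambda_tI$. Otherwise, run a fresh copy of $K$-armed UCB on her own rewards during that interval.

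A mistake in the first case requires $\|e_t\|_{V_t}\ge\sqrt{\lambda_t}\,\Delta(x_0)/2$. By Lemma 1, this has probability at most $1/(t^2n_0(t))$ for large $t$, so its expected cost is $O(t^{-2})$.

By (7), the second case has probability $O(t^{-3})$. Its conditional expected cost is $O(1+\ln n_0(t))=O(t)$, by the logarithmic regret bound for UCB [15, Ch. 8]. Both contributions are summable.

*Necessity of $\mathcal H<\infty$.* An algorithm that is told the numbers $x_0'\beta_m$ can simulate the power user. Lemma 4, and with it the proof of Theorem 1(b), therefore applies to the regret of the ordinary users.

*Necessity of $\ln n_0(t)=o(t)$.* Suppose an algorithm has bounded regret almost everywhere on $\mathcal B$. By rotating any catalog in $\mathcal B$, we obtain one in which exactly two arms $m,k$ tie for best at $x_0$.

Fix $\eta>0$. By Fubini's theorem, near that catalog there are $\beta,\tilde\beta\in\mathcal B$ such that:

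- the algorithm has bounded regret at both;
- they differ only in arm $k$, by at most $\eta$ in norm;
- the unique best arm for $x_0$ is $m$ under $\beta$ and $k$ under $\tilde\beta$.

Under $\beta$, the power user pulls $k$ at most $C$ times in expectation. The divergence from $\beta$ to $\tilde\beta$ of the history before round $t$ is thus at most $\eta^2(t+C)/2$.

Apply the Bretagnolle–Huber inequality, $P(A)+\tilde P(A^c)\ge\frac12e^{-\mathrm{KL}(P\|\tilde P)}$, to the event $A$ that she pulls $m$ in fewer than half of her first $n_0(t)$ visits. This gives
$$R_\beta(\infty)+R_{\tilde\beta}(\infty)\ge c\,n_0(t)\,e^{-\eta^2t/2}\qquad\text{for all }t .$$
Hence $\limsup_t t^{-1}\ln n_0(t)\le\eta^2/2$. Since $\eta$ was arbitrary, $\ln n_0(t)=o(t)$. ∎
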